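\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\csd}{\operatorname{c^*\!d}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\sib}{\operatorname{sib}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\lin}[1]{\mathcal{L}(#1)}
\newcommand{\ve}[1]{\mathbf{#1}}

\begin{document}
\title{Integer matrices of optimal tree-depth and a~double exponential row-invariant algorithm for~integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a showed that the smallest dual tree-depth of a matrix row-equivalent to an integer matrix~$A$ is the contraction$^*$-depth~$d$ of its column matroid. The resulting algorithm for integer programming is triple exponential in~$d$ and exponential in a power of the largest entry~$\Delta$ of~$A$.

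We prove that the optimal dual tree-depth is attained by an integer matrix whose entries are subdeterminants of~$A$ of order less than~$2^d$, which is best possible, and we find such a matrix in time $2^{O(2^d)}$ times a polynomial. This gives an algorithm for integer programming with parameter dependence $(2^d\Delta)^{O(d4^d)}$. Under the Exponential Time Hypothesis, both tasks need time double exponential in~$d$; for the former, we derive this from NP-hardness for logarithmic~$d$. Finally, we show that dual tree-depth $O(d^3)$ can be reached in polynomial time, where the previous guarantee was~$4^d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the algorithmic theory of integer programming is a search for conditions on the constraint matrix that make the problem tractable. The classical conditions are total unimodularity and a bounded number of variables~\cite{Len}. More recent ones concern block structure, as in $n$-fold programs~\cite{HOR} and tree-fold programs~\cite{CM}, and these two classes are unified by the dual tree-depth of the constraint matrix~\cite{KLO,EHKKLO}. The cost of this parameter is well understood. Programs with dual tree-depth~$d$ and entries bounded by $\Delta\ge2$ are solvable in time $\Delta^{2^{O(d)}}$ times a polynomial, and Knop, Pilipczuk and Wrochna~\cite{KPW} proved that the double exponential is unavoidable under the Exponential Time Hypothesis (ETH).

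Row operations preserve the feasible set of a program, but they can hide its block structure completely. Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a~\cite{CCKKP} proved that the smallest dual tree-depth of a matrix row-equivalent to~$A$ equals a depth parameter of the column matroid of~$A$ introduced by Kardo\v s et al.~\cite{KKLM}. The parameter is called branch-depth in these two papers; we use its current name, \emph{contraction$^*$-depth}. Chan et al.\ also showed how to find an optimal matrix, and concluded that integer programming is fixed parameter tractable in the contraction$^*$-depth and~$\Delta$. Bria\'nski et al.~\cite{BKKPS} later treated primal and incidence tree-depth, moved the assumption on the entries from the input matrix to the matrix sought, and proved that computing contraction$^*$-depth is NP-hard. Gajarsk\'y, Pek\'arkov\'a and Pilipczuk~\cite{GPP} bounded the size of obstructions in terms of the depth and the size of the field or of the entries.

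The algorithm of~\cite{CCKKP} is slower by a whole exponential, in both parameters, than the algorithms that are handed the sparse form. There are two reasons. The search for the optimal matrix takes time triple exponential in~$d$. In addition, the matrix found is rational, and the bound on the length of its entries grows exponentially when the denominators are cleared. We remove both losses and obtain the following results.
\begin{itemize}
\item The optimal dual tree-depth is attained by a matrix made of small subdeterminants of the input matrix (Theorem~\ref{thm:minors}).
\item Dual tree-depth cubic in the optimum can be reached in polynomial time (Theorem~\ref{thm:approx}).
\item Reaching the optimum takes time double exponential in~$d$ (Theorem~\ref{thm:exact}), and this is necessary under ETH (Theorem~\ref{thm:lower}).
\item Integer programs are solvable in time $\Delta^{2^{O(d)}}$ times a polynomial even when their block structure is hidden by row operations (Corollary~\ref{cor:ip}).
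\end{itemize}

\subsection{Statement of results}

We consider integer programs of the form
\begin{equation}
\label{IP}
\min\{f(\ve x)\mid A\ve x=\ve b,\ \ve l\le\ve x\le\ve u,\ \ve x\in\ZZ^n\},
\end{equation}
where $A\in\ZZ^{m\times n}$ is non-zero, $\ve b\in\ZZ^m$, $\ve l,\ve u\in\ZZ^n$, and $f(\ve x)=\sum_if_i(x_i)$ for convex functions $f_i:\ZZ\to\ZZ$ given by evaluation oracles. We write $\csd(A)$ for the contraction$^*$-depth of~$A$, $|A|$ for the length of its binary encoding, and $\Delta$ for $\max\{2,\|A\|_\infty\}$. Our structural result strengthens the characterization from~\cite{CCKKP} by controlling the entries.

\begin{theorem}
\label{thm:minors}
Let $A$ be a non-zero matrix over a field and let $d=\csd(A)$. Then $A$ is row-equivalent to a matrix~$A'$ of dual tree-depth~$d$ in which every non-zero entry is, up to sign, a subdeterminant of~$A$ of order at most $2^d-1$. In particular, if $A$ is an integer matrix, then so is~$A'$, and $\|A'\|_\infty\le(2^{d/2}\Delta)^{2^d-1}$.
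\end{theorem}

The exponent $2^d-1$ is exact: entries larger than $\Delta^{2^d-1}$ can be forced for every $d\ge2$ (Proposition~\ref{prop:tight}).

We give two algorithms. The first one improves the polynomial time algorithm from~\cite{CCKKP,KKLM}, which guarantees dual tree-depth~$4^d$.

\begin{theorem}
\label{thm:approx}
There is a deterministic polynomial time algorithm that, given a non-zero integer matrix~$A$, finds an invertible rational matrix~$B$ such that $BA$ has dual tree-depth $O(d^3)$, where $d=\csd(A)$. Every non-zero entry of~$BA$ is, up to sign, a subdeterminant of~$A$ of order $O(d^32^d)$.
\end{theorem}

\begin{theorem}
\label{thm:exact}
There is a deterministic algorithm that, given a non-zero integer matrix~$A$ and a positive integer~$d$, runs in time $2^{O(2^d)}\poly(|A|)$ and either
\begin{itemize}
\item reports that $\csd(A)>d$, or
\item finds an invertible rational matrix~$B$ such that $A'=BA$ has dual tree-depth $\csd(A)$ and entries as in Theorem~\ref{thm:minors}.
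\end{itemize}
\end{theorem}

Both algorithms work over any field if field operations are counted as single steps. Since tree-depth at most~$d$ of a graph~\cite{RRSS} and branch-width at most~$d$ of a matroid~\cite{KO} can be recognized in time $2^{O(d^2)}$ times a polynomial, one might expect the same for contraction$^*$-depth. This turns out to be false under ETH.

\begin{theorem}
\label{thm:lower}
There is a constant~$C$ such that deciding whether $\csd(A)\le d$ is NP-hard for integer matrices~$A$ with $n$ columns, $\|A\|_\infty\le C$ and $d\le3\log_2n$. Assuming ETH, there is $\varepsilon>0$ such that this problem cannot be solved in time $2^{2^{\varepsilon d}}\poly(|A|)$.
\end{theorem}

Theorem~\ref{thm:exact} has the following consequence for integer programming. Table~\ref{tab:compare} compares our bounds with the earlier ones.

\begin{corollary}
\label{cor:ip}
The program~\eqref{IP} can be solved in time $(2^d\Delta)^{O(d4^d)}\poly(L)$, where $d=\csd(A)$ and $L$ is the total encoding length of $A$, $\ve b$, $\ve l$, $\ve u$ and $\max_{\ve l\le\ve x\le\ve u}|f(\ve x)|$.
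\end{corollary}

\begin{table}
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|cc|}
\hline
 & Chan et al.~\cite{CCKKP} & This paper\\
\hline
Entries at tree-depth $d$ & fractions, $\Delta^{O(d^24^d)}$ & integers, $(2^{d/2}\Delta)^{2^d-1}$\\
Tree-depth in polynomial time & $4^d$ & $O(d^3)$\\
Time to reach tree-depth $d$ & $\Delta^{2^{2^{O(d)}}}$ & $2^{O(2^d)}$\\
Time to solve \eqref{IP} & $2^{\Delta^{O(d^24^d)}}$ & $(2^d\Delta)^{O(d4^d)}$\\
\hline
\end{tabular}
\end{center}
\caption{Upper bounds for $d=\csd(A)$. The bound for fractions applies to numerators and denominators. Polynomial factors are omitted from running times.}
\label{tab:compare}
\end{table}

In particular, for every fixed~$d$, the running time is polynomial when $A$ is written in unary. Since $\csd(A)$ is at most the dual tree-depth of~$A$, the lower bound of~\cite{KPW} rules out a dependence $2^{2^{o(d)}}$ under ETH, even for entries in $\{-1,0,1\}$. Our running times are thus optimal up to the constant multiplying~$d$ in the top exponent. We do not determine this constant; for instance, we do not know whether $4^d$ in Corollary~\ref{cor:ip} can be lowered to~$2^d$.

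\subsection{Structure of the paper}

Section~\ref{sec:notation} collects definitions and known results. In Section~\ref{sec:minors}, we describe contraction$^*$-depth by recursive bipartitions of the columns and prove Theorem~\ref{thm:minors}. Section~\ref{sec:skeleton} shows that the decomposition of Kardo\v s et al., although exponentially deep, can be assumed to contain no subdivision of a large binary tree. This fact drives both the approximation algorithm (Section~\ref{sec:approx}) and the exact algorithm (Section~\ref{sec:exact}). Corollary~\ref{cor:ip} is derived in Section~\ref{sec:ip}, and Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\section{Notation}
\label{sec:notation}

In a rooted forest, a \emph{root path} is a path starting at a root, and the \emph{depth} of a vertex is its distance from its root. The \emph{depth} of the forest is the largest number of edges on a root path, and its \emph{height} is the largest number of vertices on one. An \emph{elimination forest} of a graph is a rooted forest on its vertex set in which any two adjacent vertices of the graph lie on a common root path. The \emph{dual graph} of a matrix has the rows as vertices, two rows being adjacent if their supports intersect. The \emph{dual tree-depth} of the matrix is the least height of an elimination forest of this graph.

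We follow~\cite{Oxl} for matroid terminology. A \emph{vector matroid}~$M$ is given by the columns $\ve a_e$, $e\in E$, of a matrix~$A$. We regard two vector matroids as equal if their vectors satisfy the same linear dependencies, that is, if the matrices have the same row space. For $S\subseteq E$, let $\lin S$ be the linear hull of the vectors $\ve a_e$, $e\in S$, and let $r(S)$ be its dimension. The restriction of~$M$ to~$S$ is denoted by $M[S]$. If $K$ is a subspace, $M/K$ is obtained by taking all vectors modulo~$K$. For $Z\subseteq E$, we set $M/Z=(M/\lin Z)[E\setminus Z]$, and we write $M.S$ for $M/(E\setminus S)$.

The \emph{connectivity function} of~$M$ is
\[\lambda_M(S)=r(S)+r(E\setminus S)-r(E)=\dim\bigl(\lin S\cap\lin{E\setminus S}\bigr).\]
It is symmetric and submodular, and it is at most one on singletons. If $N$ is a minor of~$M$ with ground set~$E'$, then $\lambda_N(S\cap E')\le\lambda_M(S)$. The matroid~$M$ is \emph{connected} if $\lambda_M(S)>0$ for all non-empty $S\subsetneq E$; each loop counts as a component by itself. For $K=\lin S\cap\lin{E\setminus S}$, we have
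\begin{equation}
\label{eq:guts}
M/K=M.S\oplus M.(E\setminus S).
\end{equation}

A \emph{decomposition} of~$M$ is a rooted tree~$T$ whose non-root vertices are vectors forming a basis of $\lin E$, such that every~$\ve a_e$ belongs to~$K_u$ for some vertex~$u$. Here $K_u$ is the linear hull of the vectors on the path from the root to~$u$. Decompositions correspond to the extended depth-decompositions of~\cite{CCKKP}. Writing the columns in this basis gives a matrix with the row space of~$A$, and $T$ without its root is an elimination forest of its dual graph. Conversely, every such matrix with independent rows, together with an elimination forest, gives a decomposition. By~\cite[Theorem~1]{CCKKP}, we may therefore define $\csd(M)=\csd(A)$ as the least depth of a decomposition of~$M$. For $A\ne0$, this is the least dual tree-depth of a matrix row-equivalent to~$A$.

Decompositions of the summands of a direct sum can be combined by identifying their roots. If $K\subseteq\lin E$, a decomposition of $M/K$ can be lifted and attached to the end of a path formed by a basis of~$K$. Hence
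\begin{equation}
\label{eq:quotient}
\csd(M)\le\dim K+\csd(M/K),
\end{equation}
and \eqref{eq:guts} gives, for every $S\subseteq E$,
\begin{equation}
\label{eq:split}
\csd(M)\le\lambda_M(S)+\max\{\csd(M.S),\csd(M.(E\setminus S))\}.
\end{equation}

We use the following results of Kardo\v s et al.~\cite[Section~3]{KKLM}; the last one is stated in the form given in~\cite[Section~2]{CCKKP}.

\begin{theorem}
\label{thm:known}
Let $M$ be a vector matroid.
\begin{enumerate}
\item[(a)] Every minor~$N$ of~$M$ satisfies $\csd(N)\le\csd(M)$.
\item[(b)] No circuit of~$M$ has more than $2^{\csd(M)}$ elements.
\item[(c)] Given $d$, one can in polynomial time either conclude that $\csd(M)>d$ or find a decomposition of depth at most~$4^d$ whose non-root vertices are elements of~$M$.
\end{enumerate}
\end{theorem}

Part~(a) will be used without further reference. It concerns the deletion and contraction of elements only, and not quotients by arbitrary subspaces.

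\section{Optimal matrices with small entries}
\label{sec:minors}

Our aim in this section is to prove Theorem~\ref{thm:minors}. We choose the new rows directly in the row space, which lets us avoid inverting a change of basis.

Let $R$ be the row space of~$A$, let $R_S$ be the space of vectors of~$R$ with support in~$S$, and let $\rho(S)=\dim R_S$. The vectors of~$R$ have the form $(\varphi(\ve a_e))_{e\in E}$ for a linear functional~$\varphi$, and such a vector is in~$R_S$ exactly when $\varphi$ vanishes on $\lin{E\setminus S}$. So $R_S$ is the row space of $M.S$ padded with zeros, and $\rho(S)=r(E)-r(E\setminus S)$.

A \emph{hierarchy} on~$E$ is a rooted tree~$\HH$ of non-empty subsets of~$E$ such that the root is~$E$, the leaves are the singletons, and every other set~$S$ is partitioned by its two children $S_1$ and~$S_2$. The \emph{cost} of such a set is
\[c(S)=\rho(S)-\rho(S_1)-\rho(S_2)=\lambda_{M.S}(S_1),\]
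and the cost of a singleton is $c(\{e\})=\rho(\{e\})\le1$. The \emph{depth} of an element~$e$ is the total cost of the sets containing~$e$, and the \emph{depth} of~$\HH$ is the largest depth of an element. The subsets of a set $S\in\HH$ that belong to~$\HH$ form a hierarchy of $M.S$ with the same costs.

Let $t(S)$ be the total cost of the proper ancestors of~$S$, and let $\sib(S)$ consist of the siblings of~$S$ and of its ancestors. The sets in $\sib(S)$ partition $E\setminus S$. The sum defining $t(S)$ telescopes, so
\begin{equation}
\label{eq:width}
t(S)=\rho(E)-\rho(S)-\sum_{Q\in\sib(S)}\rho(Q)\ \ge\ \rho(E)-\rho(S)-\rho(E\setminus S)=\lambda_M(S),
\end{equation}
and the depth of an element~$e$ equals
\begin{equation}
\label{eq:depth}
\rho(E)-\sum_{Q\in\sib(\{e\})}\rho(Q).
\end{equation}

A matrix is \emph{adapted} to~$\HH$ if its rows can be assigned to the sets of~$\HH$ so that, for every $S\in\HH$, the rows assigned to subsets of~$S$ form a basis of~$R_S$. Adapted matrices can be built from the leaves up: at a set~$S$, we add $c(S)$ rows, and we may take them from any prescribed spanning set of~$R_S$. The next lemma is a reformulation of the recursive description of contraction$^*$-depth from~\cite{BKKPS,CCKKP}.

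\begin{lemma}
\label{lm:hierarchy}
A matrix adapted to a hierarchy of depth~$D$ yields a decomposition of depth at most~$D$. Conversely, a decomposition of depth~$D$ yields a hierarchy of depth at most~$D$. Both constructions take polynomial time. In particular, $\csd(M)$ is the least depth of a hierarchy of~$M$.
\end{lemma}

\begin{proof}
Given an adapted matrix, arrange the rows assigned to each set~$S$ in a path, and place them above all rows assigned to proper subsets of~$S$. This gives a rooted forest of height at most~$D$. Rows that do not lie on a common root path are assigned to disjoint sets, so it is an elimination forest of the dual graph.

Conversely, consider a matrix whose rows form a basis of~$R$ and an elimination forest of height~$D$. For a row~$\ve y$, let $S_{\ve y}$ be the union of the supports of~$\ve y$ and its descendants. Two such sets are nested if the two rows lie on a common root path, and they are disjoint otherwise. Hence there is a hierarchy~$\HH$ containing all of them. Fix $e\in E$. At most~$D$ rows~$\ve y$ satisfy $e\in S_{\ve y}$. For each of the other rows, $S_{\ve y}$ is contained in some $Q\in\sib(\{e\})$, and at most $\rho(Q)$ rows have their support in~$Q$. Therefore $\sum_Q\rho(Q)\ge\rho(E)-D$, and the depth of~$e$ is at most~$D$ by~\eqref{eq:depth}.
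\end{proof}

Suppose that $|E|\ge2$, and let $S$ be a child of the root in an optimal hierarchy. Then
\begin{equation}
\label{eq:optsplit}
\max\{\csd(M.S),\csd(M.(E\setminus S))\}\le\csd(M)-\lambda_M(S).
\end{equation}
We call a non-empty set $S\subsetneq E$ with this property an \emph{optimal split}.

The key observation is that contracting the whole complement of a set $S\in\HH$ has the same effect on~$S$ as contracting a few of its elements. Fraction-free elimination~\cite{Edm} of these elements then produces the rows that we need.

\begin{lemma}
\label{lm:minors}
Let $\HH$ be a hierarchy of~$M$ of depth~$D$, and let $d=\csd(M)$. One can compute in polynomial time a matrix adapted to~$\HH$ in which every non-zero entry is, up to sign, a subdeterminant of~$A$ of order at most $\min\{2^D-1,D2^d\}$.
\end{lemma}

\begin{proof}
Set $\ell_i=2^{\min\{d,D-i\}}$; this sequence is non-increasing. Going from the root down, we construct sets $Y_S\subseteq E\setminus S$, $S\in\HH$, such that
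\[(M/Y_S)[S]=M.S\qquad\text{and}\qquad|Y_S|\le\ell_1+\cdots+\ell_{t(S)}.\]
Let $Y_E=\emptyset$. Suppose that $Y_S$ is known and that $S$ has children $S_1$ and~$S_2$. By symmetry, it is enough to construct~$Y_{S_1}$. We work in $N=M.S$. Let $K$ be the intersection of the linear hulls of $S_1$ and~$S_2$ in~$N$. Then $\dim K=c(S)$, and $N/K=M.S_1\oplus M.S_2$ by~\eqref{eq:guts}.

Every vector of~$K$ is a linear combination of the elements of~$S_2$ in~$N$, and such a combination lies in~$K$ exactly when its coefficients form a linear dependency of $M.S_2$. These dependencies are generated by those supported on the fundamental circuits of any basis. Consequently, we can find $c(S)$ circuits of $M.S_2$ such that the linear hull in~$N$ of their union~$Y'$ contains~$K$. This hull lies between~$K$ and the hull of~$S_2$, and taking~$S_1$ modulo either of these two spaces gives $M.S_1$. Thus $(N/Y')[S_1]=M.S_1$, and the set $Y_{S_1}=Y_S\cup Y'$ has the first property. Lemma~\ref{lm:hierarchy} gives $\csd(M.S_2)\le D-t(S_2)=D-t(S_1)$, and we also have $\csd(M.S_2)\le d$. By Theorem~\ref{thm:known}(b), $|Y'|\le c(S)\ell_{t(S_1)}$. The second property follows since $t(S_1)=t(S)+c(S)$.

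Now consider $S\in\HH$ with $c(S)\ge1$. Then $t(S)\le D-1$, and so
\[|Y_S|\le\min\{2^D-2,(D-1)2^d\}.\]
Let $Y$ be a basis of~$Y_S$, and choose a set~$I$ of $|Y|$ rows such that the submatrix of~$A$ with rows~$I$ and columns~$Y$ is non-singular. For a row index $i\notin I$ and a vector~$\ve v$, let $\varphi_i(\ve v)$ be the determinant formed by the columns in~$Y$ and by~$\ve v$ in the rows $I\cup\{i\}$. The linear functional~$\varphi_i$ vanishes on $\lin Y$, it depends only on the coordinates in $I\cup\{i\}$, and its $i$-th coefficient is non-zero. Hence these functionals form a basis of the space of all functionals vanishing on $\lin Y$. It follows that the vectors $(\varphi_i(\ve a_e))_{e\in S}$ span the row space of $(M/Y)[S]=M.S$. Padded with zeros, they span~$R_S$, and we take the rows assigned to~$S$ from among them. Their non-zero entries are, up to sign, subdeterminants of~$A$ of order $|Y|+1$.
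\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minors}]
Apply Lemma~\ref{lm:minors} to a hierarchy of depth~$d$, and add zero rows until the matrix has as many rows as~$A$. The resulting matrix~$A'$ has the same row space as~$A$, and its dual tree-depth is~$d$ by Lemma~\ref{lm:hierarchy}. The bound on $\|A'\|_\infty$ follows from Hadamard's inequality.
\end{proof}

We finish the section by showing that the exponent cannot be improved.

\begin{proposition}
\label{prop:tight}
For all integers $d,\Delta\ge2$, there is an integer matrix~$A$ with $\csd(A)=d$ and $\|A\|_\infty=\Delta$ such that every row-equivalent integer matrix~$A'$ of dual tree-depth~$d$ satisfies $\|A'\|_\infty>\Delta^{2^d-1}$.
\end{proposition}

\begin{proof}
Let $n=2^d$, and let $A$ be the matrix of the equations $x_{i+1}=\Delta x_i$ for $1\le i\le n-2$ and $x_n=x_1+\Delta x_{n-1}$. Its kernel is spanned by
\[\ve z=(1,\Delta,\ldots,\Delta^{n-2},\Delta^{n-1}+1).\]
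Hence $\rho(S)=|S|-1$ for non-empty~$S$, so singletons have cost zero and all other sets have cost one. It follows that $\csd(A)=d$, and that a hierarchy of depth~$d$ is a complete binary tree in which every element has depth~$d$.

Let $\HH$ be the hierarchy obtained from~$A'$ in the proof of Lemma~\ref{lm:hierarchy}. It contains a set $Q=\{i,n\}$. For an element~$e$ of the sibling of~$Q$, the estimates in that proof hold with equality, so $A'$ has a non-zero row~$\ve y$ with support in~$Q$. Since $y_i\Delta^{i-1}+y_n(\Delta^{n-1}+1)=0$, the entry~$y_i$ is a non-zero multiple of $\Delta^{n-1}+1$.
\end{proof}

\section{Structure of approximate decompositions}
\label{sec:skeleton}

We now examine the decomposition from Theorem~\ref{thm:known}(c). A connected graph containing two disjoint subgraphs of tree-depth~$j$ has tree-depth larger than~$j$, and we begin with a counterpart of this fact for matroids.

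\begin{lemma}
\label{lm:two}
Let $M$ be connected, and let $Q_1$ and $Q_2$ be disjoint non-empty sets such that $M.(Q_1\cup Q_2)=M.Q_1\oplus M.Q_2$. Then $\csd(M.Q_i)<\csd(M)$ for some $i\in\{1,2\}$.
\end{lemma}

\begin{proof}
Let $S$ be an optimal split and let $k=\lambda_M(S)\ge1$. Set $k_i=\lambda_{M.Q_i}(S\cap Q_i)$. The connectivity of $S\cap(Q_1\cup Q_2)$ in the minor $M.Q_1\oplus M.Q_2$ is $k_1+k_2$. Hence $k_1+k_2\le k$, and $k_i<k$ for some~$i$. The matroids $M.(Q_i\cap S)$ and $M.(Q_i\setminus S)$ are minors of $M.S$ and $M.(E\setminus S)$, respectively. By~\eqref{eq:split} and~\eqref{eq:optsplit}, $\csd(M.Q_i)\le k_i+\csd(M)-k<\csd(M)$.
\end{proof}

Let $F$ be a rooted forest on a basis $X\subseteq E$ of~$M$ such that every element of~$M$ is a linear combination of the vertices of one root path. For $u\in X$, let $X_u$ consist of~$u$ and its descendants, and let $S_u$ be the set of elements whose expression in the basis~$X$ uses a vertex of~$X_u$. Note that $S_u\cap X=X_u$, and that $S_u$ and~$S_v$ are disjoint unless $u$ and~$v$ lie on a common root path. The \emph{pieces at~$u$} are the sets~$S_v$ for the children~$v$ of~$u$, and the singletons formed by the remaining elements of $S_u\setminus\{u\}$.

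The \emph{Strahler number} $s(u)$ of a leaf~$u$ is one. For any other vertex, it is the largest Strahler number of a child, increased by one if at least two children attain it. The vertices $v\in X_u$ with $s(v)=s(u)$ form a path going down from~$u$, which we denote by~$P_u$.

\begin{lemma}
\label{lm:skeleton}
Given $M$ and $d$, one can in polynomial time either conclude that $\csd(M)>d$ or find a forest~$F$ as above with the following properties.
\begin{enumerate}
\item[(a)] The height of~$F$ is at most~$4^d$, and the components of~$M$ other than loops are the sets~$S_u$ for the roots~$u$.
\item[(b)] If $P$ is a path going down from a vertex~$u$, then the components of $(M.S_u)/P$ are the pieces at vertices of~$P$ that are disjoint from~$P$. The restriction of $(M.S_u)/P$ to such a piece~$Q$ is $M.Q$.
\item[(c)] Every vertex has Strahler number at most~$d$.
\end{enumerate}
\end{lemma}

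\begin{proof}
Apply Theorem~\ref{thm:known}(c). Unless it concludes that $\csd(M)>d$, we get a basis~$X$ and an elimination forest~$F_0$ of height at most~$4^d$ for the dual graph~$G$ of the matrix~$A_0$ expressing~$M$ in the basis~$X$. Every connected subgraph of~$G$ has a vertex that is an ancestor in~$F_0$ of all its other vertices. Take this vertex as a root in each component of~$G$, delete it, and continue recursively. We obtain an elimination forest~$F$ of~$G$ in which every set~$X_u$ induces a connected subgraph. Ancestors in~$F$ are ancestors in~$F_0$, so the height has not increased.

We have $\lin{E\setminus S_u}=\lin{X\setminus X_u}$, so $M.S_u$ is represented by the submatrix of~$A_0$ with rows~$X_u$ and columns~$S_u$. This submatrix contains an identity matrix on all its rows, it has no zero column, and its dual graph is connected. Hence $M.S_u$ is connected, and (a) follows. Contracting~$P$ amounts to deleting the rows and columns indexed by~$P$. What remains is a block-diagonal matrix, with a block for each piece~$S_v$ listed in~(b) and a zero column for each of the other pieces. This proves~(b).

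Finally, $s(u)\le\csd(M.S_u)$ for every~$u$. This is clear for leaves. For other vertices, it follows by induction: $M.S_v$ is a minor of $M.S_u$ for every child~$v$, and by~(b), Lemma~\ref{lm:two} applies to $M.S_u$ and the sets $S_v$ and~$S_{v'}$ of any two children. So if (c) fails, then $\csd(M)>d$.
\end{proof}

\section{Approximation algorithm}
\label{sec:approx}

By Lemma~\ref{lm:skeleton}, the matroid falls apart after $d$ rounds of contracting the paths~$P_u$. A path can have $4^d$ elements, but we can separate its elements from each other by $O(d)$ rounds of balanced cuts. The same three ingredients (width, binary trees and paths) underlie the approximations of the tree-depth of graphs in~\cite{KR,CNP}.

The proof of the next lemma follows the splitting argument of Oum and Seymour~\cite{OS}. To make it run in polynomial time, we replace their exhaustive search by a test against a few bisections, which is in the spirit of~\cite{KRV}. We use that submodular functions can be minimized in polynomial time~\cite{Sch}.

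\begin{lemma}
\label{lm:separator}
Let $d\ge1$, and let $w$ be either $3d+1$ or the least power of two that is at least~$5d^2$. Given $M$ and $P\subseteq E$ with $|P|\ge2$, one can either conclude that $\csd(M)>d$ or find a set~$S$ such that
\[\lambda_M(S)\le w\qquad\text{and}\qquad|P|/3\le|S\cap P|\le2|P|/3.\]
The running time is $8^d$ times a polynomial for the first choice of~$w$, and it is polynomial for the second.
\end{lemma}

\begin{proof}
Write $\lambda$ for $\lambda_M$. It is enough to show how to partition a set~$S$ with $|S|\ge2$ and $\lambda(S)\le w$ into two non-empty sets of connectivity at most~$w$. Indeed, we can then start with $S=E$ and keep passing to the part with more elements of~$P$ until $|S\cap P|\le2|P|/3$. If $\lambda(S)<w$, we split off a single element. So assume that $\lambda(S)=w$.

For $Y\subseteq E\setminus S$, let $\kappa(Y)=\min\{\lambda(U)\mid Y\subseteq U\subseteq E\setminus S\}$. This function is monotone and submodular, it vanishes on the empty set, and adding an element increases it by at most one. Thus it is the rank function of a matroid of rank~$w$, and we can greedily find a basis~$J$ of this matroid. We have
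\begin{equation}
\label{eq:linked}
\lambda(U)\ge\kappa(U\cap J)=|U\cap J|\qquad\text{for all }U\subseteq E\setminus S.
\end{equation}
Call a set $Q\subseteq E$ \emph{sparse} if $\lambda(Q)<\min\{|J\cap Q|,|J\setminus Q|\}$. If $Q$ is sparse, then \eqref{eq:linked} applied to the complement of $S\cup Q$ gives $\lambda(S\cup Q)\ge|J\setminus Q|>\lambda(Q)$, and submodularity yields $\lambda(S\cap Q)<\lambda(S)$. The complement of~$Q$ is also sparse, so $\lambda(S\setminus Q)<\lambda(S)$. In particular, neither $S\cap Q$ nor $S\setminus Q$ equals~$S$, and these two sets form the desired partition.

It remains to find a sparse set when $\csd(M)\le d$; if the search fails, we report that $\csd(M)>d$. By descending in an optimal hierarchy, we see that it contains a set~$Q^*$ such that $a=|J\cap Q^*|$ lies between $w/3$ and $2w/3$. By~\eqref{eq:width}, $\lambda(Q^*)\le d$. If $w=3d+1$, then $Q^*$ is sparse. So we find a sparse set by minimizing $\lambda(Q)$ for each of the $2^w$ possible intersections $Q\cap J$.

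Suppose that $w\ge5d^2$ is a power of two. Let $\ve h_1,\ldots,\ve h_w\in\{-1,1\}^J$ be the rows of a Hadamard matrix, with $\ve h_1$ the all-ones vector, and let $h_i(Q)$ be the sum of the entries of~$\ve h_i$ over $Q\cap J$. Orthogonality gives
\[\sum_{i=2}^wh_i(Q^*)^2=wa-a^2\ge\frac{2w^2}9,\]
so $h_i(Q^*)^2\ge2w/9>d^2$ for some $i\ge2$. For $i\ge2$, we have $h_i(E\setminus Q)=-h_i(Q)$. Hence one of the submodular functions $\lambda-h_i$, $i\ge2$, is negative on~$Q^*$ or on its complement. By minimizing these functions, we find $i\ge2$ and~$Q$ with
\[\lambda(Q)<h_i(Q)=-h_i(E\setminus Q)\le\min\{|J\cap Q|,|J\setminus Q|\}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For a given $d\ge1$, we show how to conclude that $\csd(M)>d$ or find a hierarchy of depth $O(d^3)$ in polynomial time. The theorem follows by trying $d=1,2,\ldots$, applying Lemma~\ref{lm:minors} to the first hierarchy found, adding zero rows, and computing~$B$ by Gaussian elimination.

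To \emph{separate} a non-empty set~$P$ in a set~$S$, we do the following. As long as some current part~$S'$ of~$S$ contains at least two elements of~$P$, we split it by applying Lemma~\ref{lm:separator} to $M.S'$ and $P\cap S'$. If the lemma concludes that $\csd(M.S')>d$, we stop. Afterwards, we split off each element of~$P$ that is not yet alone in its part, which has cost at most one. This builds the top of a hierarchy of $M.S$. Each final part is a singleton or is disjoint from~$P$, and the sets above it have total cost at most $w\lceil\log_{3/2}|P|\rceil+1$.

If $2^d>|E|$, we separate $P=E$ in~$E$ using the second choice of~$w$. This takes polynomial time and gives a hierarchy of depth $O(d^2\log|E|+1)=O(d^3)$.

If $2^d\le|E|$, we use $w=3d+1$, which now also takes polynomial time. Compute the forest from Lemma~\ref{lm:skeleton}. For a vertex~$u$ and a non-empty set $S\subseteq S_u$, we recursively build a hierarchy of $M.S$ of depth at most
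\begin{equation}
\label{eq:approx}
s(u)\bigl(w\lceil\log_{3/2}4^d\rceil+1\bigr)+1.
\end{equation}
First separate~$P_u$ in~$S$, and consider a final part~$S'$ disjoint from~$P_u$. The matroid $M.S'$ is a contraction of $(M.S_u)/P_u$. By Lemma~\ref{lm:skeleton}(b), it is the direct sum of the matroids $M.(S'\cap Q)$, where $Q$ ranges over the pieces at vertices of~$P_u$ that are disjoint from~$P_u$. So $S'$ can be split into the non-empty sets $S'\cap Q$ at zero cost. Each of them is a singleton or a subset of some~$S_v$ with $s(v)<s(u)$, and we recurse on the latter. The bound~\eqref{eq:approx} follows by induction.

We split~$E$ into the components of~$M$ at zero cost and apply this construction to the sets~$S_u$ of the roots. The depth is $O(d^3)$ by Lemma~\ref{lm:skeleton}(c). Since a hierarchy involves only $|E|-1$ splits, the running time is polynomial.
\end{proof}

\section{Exact algorithm}
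\label{sec:exact}

The exact algorithm reduces the matroid to $2^{O(d^3)}$ elements and then runs a branching procedure. We describe the procedure first.

\begin{lemma}
\label{lm:branch}
Given an integer matrix~$A$ with $n\ge2$ columns and an integer~$d$, one can find a decomposition of its matroid~$M$ of depth at most~$d$, or conclude that there is none, in time $2^{2^{d+1}}n^{O(d)}\poly(|A|)$.
\end{lemma}

\begin{proof}
Components are treated separately, and the problem is trivial for a single element or for $d=0$. So assume that $M$ is connected, $|E|\ge2$ and $d\ge1$. Compute the fundamental circuits of some basis. If one of them has more than $2^d$ elements, then $\csd(M)>d$. Otherwise, for each fundamental circuit~$C$ with dependency $\sum_{e\in C}x_e\ve a_e=\ve 0$ and each non-empty $C'\subsetneq C$, consider the line~$V$ spanned by the non-zero vector $\sum_{e\in C'}x_e\ve a_e$. We recursively look for a decomposition of $M/V$ of depth at most $d-1$. If one is found, it gives a decomposition of~$M$ of depth at most~$d$ as in~\eqref{eq:quotient}.

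Suppose that $\csd(M)\le d$. Let $S$ be an optimal split, $K=\lin S\cap\lin{E\setminus S}$ and $k=\dim K\ge1$. Some fundamental circuit~$C$ meets both~$S$ and $E\setminus S$, since otherwise $\lambda_M(S)=0$. For $C'=C\cap S$, the line~$V$ lies in~$K$. By \eqref{eq:guts}, \eqref{eq:quotient} and~\eqref{eq:optsplit},
\[\csd(M/V)\le k-1+\csd(M/K)\le d-1,\]
so the search succeeds.

At most $n2^{2^d}$ lines are tried, and each leads to at most $n$ components. The recursion tree therefore has at most $\prod_{i=1}^dn^22^{2^i}\le n^{2d}2^{2^{d+1}}$ leaves. If the matrices are kept integral, each of the $d$ levels multiplies the length of the entries by a factor polynomial in~$n$.
\end{proof}

We next explain which elements can be discarded. Let $Z$ be a non-empty set of elements of a vector matroid~$N$. For a component~$S$ of $N/Z$, we call $W_S=\lin S\cap\lin Z$ its \emph{boundary} and $\csd((N/Z)[S])$ its \emph{level}.

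\begin{lemma}
\label{lm:cover}
Let $T$ be a decomposition of~$N$ of depth~$k$ and let $0\le j\le k$. There is a non-empty set~$U_j$ of at most $|Z|$ vertices of~$T$, each of depth at most $k-j$, such that all but at most $k|Z|$ components~$S$ of $N/Z$ of level~$j$ satisfy $W_S\subseteq K_u$ for some $u\in U_j$.
\end{lemma}

\begin{proof}
For each element of~$Z$, choose a root path of~$T$ whose linear hull contains it. Let $U$ be the union of these paths and $K$ the linear hull of the vectors in~$U$. Then $\lin Z\subseteq K$ and $\dim K\le k|Z|$. Truncate each of the chosen paths at depth $k-j$, and let $U_j$ be the set of the lower ends of the resulting paths.

Call a component~$S$ \emph{exceptional} if $\lin S\cap K\not\subseteq\lin Z$. If we choose one vector of $(\lin S\cap K)\setminus\lin Z$ for each exceptional~$S$, the chosen vectors are linearly independent modulo $\lin Z$, because they come from different components. So there are at most $k|Z|$ exceptional components.

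Let $S$ be a component of level~$j$ that is not exceptional. It suffices to find $u\in U$ of depth at most $k-j$ with $W_S\subseteq K_u$. If $j=0$, then $S$ consists of one loop~$e$ of $N/Z$. The vector~$\ve a_e$ lies in~$K$ and in some~$K_v$, hence in~$K_u$, where $u$ is the last vertex of~$U$ on the path from the root to~$v$.

Let $j\ge1$. Since $\lin S\cap K=W_S$, we have $(N/K)[S]=(N/Z)[S]$, and this matroid is connected and has no loops. Modulo~$K$, each element of~$S$ is a non-zero combination of the vertices of a single component of $T-U$. By connectivity, this is the same component~$T'$ for all elements of~$S$. Let $u$ be the vertex of~$U$ adjacent to~$T'$. Then $\lin S$ is contained in the linear hull of~$K_u$ and~$T'$, and so $W_S=\lin S\cap K\subseteq K_u$. The coordinates corresponding to~$T'$ represent $(N/K)[S]$ by a matrix of dual tree-depth at most the height of~$T'$. Hence this height is at least~$j$, and the depth of~$u$ is at most $k-j$.
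\end{proof}

Lemma~\ref{lm:cover} turns the placement of components into a problem of covering by few subspaces. We shrink this problem by a marking rule similar to the one that Langerman and Morin~\cite{LM} used for covering points by hyperplanes. For the rest of the section, set
\[h=4^d,\qquad\beta=h(d+1)+1,\qquad q=(d+1)\beta^{d+1}=2^{O(d^2)}.\]

\begin{lemma}
\label{lm:reduce}
Let $1\le|Z|\le h$, and let $\cS$ be a family of components of $N/Z$ of level at most~$d$, each given with an optimal decomposition. In time $2^{O(d^3)}$ times a polynomial, one can either conclude that $\csd(N)>d$ or mark at most~$q$ members of~$\cS$ so that the following holds. If $N'$ is obtained from~$N$ by deleting all unmarked members of~$\cS$, then every decomposition of~$N'$ of depth $k\le d$ can be extended in polynomial time to a decomposition of~$N$ of depth~$k$.
\end{lemma}

\begin{proof}
We treat each level $j\in\{0,\ldots,d\}$ separately, and all components in the marking rule are of level~$j$. A subspace of dimension $i\le d$ is \emph{full} if it contains the boundaries of $\beta^i$ marked components. Go through the members of~$\cS$ one by one, and mark a member unless its boundary lies in a full subspace. This rule maintains the following invariant: no subspace of dimension $i\le d$ contains the boundaries of more than $\beta^i$ marked components.

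If $\csd(N)\le d$, then Lemma~\ref{lm:cover} and the invariant show that at most $hd+h\beta^d<\beta^{d+1}$ components are marked. So we stop and report $\csd(N)>d$ as soon as $\beta^{d+1}$ components of one level are marked. By the invariant, a full subspace is spanned by the boundaries of marked components that it contains, and hence by at most~$d$ of them. Thus only $\beta^{O(d^2)}=2^{O(d^3)}$ subspaces need to be examined in each step.

Let $T$ be a decomposition of~$N'$ of depth $k\le d$, and let $S\in\cS$ be unmarked and of level~$j$. Then $W_S$ lies in a full subspace~$V$, say of dimension~$i$. The marked components are components of $N'/Z$ with unchanged boundaries and levels. At least one of them has level~$j$, so $j\le k$. Let $U_j$ be the set given by Lemma~\ref{lm:cover} for~$N'$ and~$T$. We claim that $V\subseteq K_u$ for some $u\in U_j$. Otherwise $i\ge1$, and each space $V\cap K_u$ has dimension at most $i-1$. Counting the marked components with boundary in~$V$ then gives
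\[\beta^i\le hd+h\beta^{i-1}<\beta^i,\]
which is impossible.

So $T$ has a vertex~$u$ of depth at most $k-j$ with $W_S\subseteq K_u$. Take the given decomposition of $(N/Z)[S]$, lift its vectors to $\lin S$, and identify its root with~$u$. Each element of~$S$ differs by a vector of~$W_S$ from a combination of the lifted vectors on one root path, so it lies in the linear hull of a root path of the new tree. We do this for all unmarked~$S$. Contracting the elements of~$N'$ in~$N$ leaves the direct sum of the matroids $(N/Z)[S]$ over the unmarked~$S$. Hence the vectors of the resulting tree form a basis, and the tree is a decomposition of~$N$ of depth~$k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Compute the forest from Lemma~\ref{lm:skeleton}. Going from the leaves up, we find an optimal decomposition of $M.S_v$ for every vertex~$v$. Whenever a minor of~$M$ is found to have contraction$^*$-depth larger than~$d$, we report that $\csd(A)>d$ and stop.

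Fix~$v$ and start with $N=M.S_v$. Visit the vertices $u\in X_v$ in the order of non-decreasing depth, skipping those already deleted from~$N$. At a vertex~$u$, apply Lemma~\ref{lm:reduce} with $Z$ being the path from~$v$ to~$u$ and $\cS$ being the pieces at~$u$, and replace~$N$ with~$N'$. To see that the lemma applies, note that a piece at a previously visited vertex either contains~$u$ or is disjoint from $Z\cup S_u$. So no element of $Z\cup S_u$ has been deleted, and the pieces at~$u$ are components of $N/Z$ by Lemma~\ref{lm:skeleton}(b). Each of them is a loop or equals $M.S_{u'}$ for a child~$u'$ of~$u$, so its optimal decomposition is already known.

We claim that at most $(h(q+1))^{s(u)}$ elements of~$S_u$ remain at the end, for every $u\in X_v$. Indeed, the path~$P_u$ has at most~$h$ vertices, and at most~$q$ pieces survive at each of them. A piece disjoint from~$P_u$ is a singleton or a set~$S_{u'}$ with $s(u')<s(u)$. By induction, the number of remaining elements is at most
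\[h+hq\,(h(q+1))^{s(u)-1}\le(h(q+1))^{s(u)}.\]
Since $s(v)\le d$, the final matroid has $2^{O(d^3)}$ elements. We apply Lemma~\ref{lm:branch} to it with the depths $1,\ldots,d$. In time $2^{2^{d+1}+O(d^4)}\poly(|A|)$, we either learn that its contraction$^*$-depth exceeds~$d$ or find an optimal decomposition. In the latter case, we undo the deletions in reverse order using Lemma~\ref{lm:reduce}. The result is a decomposition of $M.S_v$ of the same depth. It is optimal because the final matroid is a restriction of $M.S_v$.

To keep the numbers short, we convert each decomposition to a hierarchy as soon as it is constructed, and we recompute a decomposition from the hierarchy when one is needed (Lemmas~\ref{lm:hierarchy} and~\ref{lm:minors}). All matroids involved are minors of~$M$, so they have representations of size polynomial in~$|A|$. There are polynomially many calls to Lemmas~\ref{lm:branch} and~\ref{lm:reduce}, and the total time is $2^{O(2^d)}\poly(|A|)$.

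The decompositions found for the roots combine into an optimal decomposition of~$M$. We convert it to a hierarchy, apply Lemma~\ref{lm:minors}, add zero rows to obtain~$A'$, and compute~$B$ by Gaussian elimination.
\end{proof}

\section{Algorithm for integer programming}
\label{sec:ip}

As the matrix produced by Theorem~\ref{thm:exact} is integral, the standard augmentation framework applies to it directly. The \emph{Graver basis} of an integer matrix consists of the non-zero integer vectors in its kernel that are not sums of two such vectors from the same orthant. We need two known facts.
\begin{itemize}
\item If $A'$ is an integer matrix of dual tree-depth~$d$, every element of its Graver basis has $\ell_1$-norm at most $(2\|A'\|_\infty+1)^{2^d-1}$, see~\cite{KPW}.
\item Solving~\eqref{IP} reduces in polynomial time to $\poly(L)$ augmentation steps on programs with the same constraint matrix~\cite[Section~2.1]{EHKKLO}. In one step, we are given a feasible solution~$\ve x$ and a positive integer~$\mu$. We must find a feasible solution $\ve x+\mu\ve g$, $\ve g\in\ZZ^n$, that is at least as good as every feasible solution of this form with~$\ve g$ in the Graver basis.
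\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:ip}]
Run the algorithm from Theorem~\ref{thm:exact} with the parameters $1,2,\ldots$ until it succeeds, and replace the constraints by $A'\ve x=B\ve b$, where $A'=BA$. If $B\ve b$ is not integral, the program is infeasible. Let $\Delta'=\|A'\|_\infty\le(2^d\Delta)^{2^d}$ and $G=(2\Delta'+1)^{2^d-1}$.

We perform an augmentation step by the usual dynamic programming~\cite{KLO,EHKKLO}. The non-zero rows of~$A'$ form a matrix adapted to a hierarchy of depth~$d$. Order the columns so that every set of the hierarchy is an interval. Suppose that $A'\ve g=\ve 0$ and $\|\ve g\|_1\le G$, and consider the contribution of the first~$i$ columns to $A'\ve g$. It is zero in every row that is not assigned to a set containing the $i$-th column. In each of the other at most~$d$ rows, it is an integer of absolute value at most $G\Delta'$. Since the objective is separable, the step reduces to a shortest path problem in a layered acyclic graph with at most $(2G\Delta'+1)^d$ vertices in each of $n+1$ layers. The corollary follows because $(2G\Delta'+1)^{O(d)}=(2^d\Delta)^{O(d4^d)}$.
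\end{proof}

\section{Lower bound}
\label{sec:lower}

In this section, we prove Theorem~\ref{thm:lower} using matrices with a three-dimensional kernel. Let $E$ be a set of $n$ distinct integers, and let $\ve p_e=(1,e,e^3)$ for $e\in E$. We use the well-known link between this curve and zero sums~\cite{GO}: the determinant of $\ve p_a,\ve p_b,\ve p_c$ is $(b-a)(c-a)(c-b)(a+b+c)$. Let $r^*(S)$ be the rank of $\{\ve p_e\mid e\in S\}$. Then $r^*(S)=1$ for singletons, $r^*(S)=2$ for pairs and for triples with zero sum, and $r^*(S)=3$ for all other non-empty sets.

Suppose that $n\ge4$ and that the row space of~$A$ consists of all linear dependencies among the vectors~$\ve p_e$. Then $\rho(S)=|S|-r^*(S)$. The sets in $\sib(\{e\})$ have $n-1$ elements in total, so by~\eqref{eq:depth}, the depth of~$e$ in a hierarchy is
\begin{equation}
\label{eq:weight}
\sum_{Q\in\sib(\{e\})}r^*(Q)-2.
\end{equation}
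For a hierarchy on any set of integers, define its \emph{weight} as the maximum over its elements~$e$ of $\sum_{Q\in\sib(\{e\})}r^*(Q)$.

\begin{lemma}
\label{lm:triples}
Let $j\ge1$. A set of $3\cdot2^j$ distinct integers has a hierarchy of weight at most $3j+1$ if and only if it can be partitioned into triples with zero sum.
\end{lemma}

\begin{proof}
Given a partition, place the triples at the leaves of a complete binary tree of depth~$j$, and split each triple into a pair and a singleton. For any element, the sets inside its triple contribute two to the sum, the sibling of its triple contributes two, and each of the other $j-1$ sets contributes three. So the weight is $3j+1$.

For the converse, let $\gamma_0,\ldots,\gamma_6$ be $1,2,3,4,6,7,9$, and let $\gamma_k=2\gamma_{k-3}$ for $k\ge7$. Note that $\gamma_{3j+1}=3\cdot2^j$. We prove by induction on~$k$ that a set~$S$ with a hierarchy of weight at most~$k$ has at most $\gamma_k$ elements. This is clear if $|S|=1$, which covers the case $k=0$. Otherwise, let $S_1$ and~$S_2$ be the children of the root, and let their ranks be $r_1\le r_2$. The hierarchies on~$S_1$ and~$S_2$ have weights at most $k-r_2$ and $k-r_1$, respectively. A set of rank one has one element and a set of rank two has at most three, so we get the following bounds; a dash marks an impossible case.
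\[
\begin{array}{l|l|cccccc}
\text{case}&\text{bound on }|S|&k=1&2&3&4&5&6\\
\hline
r_1=1&1+\gamma_{k-1}&2&3&4&5&7&8\\
r_1=r_2=2&2\min\{3,\gamma_{k-2}\}&-&2&4&6&6&6\\
r_1=2,\ r_2=3&\min\{3,\gamma_{k-3}\}+\gamma_{k-2}&-&-&3&5&7&9\\
r_1=r_2=3&2\gamma_{k-3}&-&-&2&4&6&8
\end{array}
\]
This settles $k\le6$. We have $\gamma_k\ge\gamma_{k-1}+2$ for all $k\ge6$. So for $k\ge7$, the first three bounds are smaller than~$\gamma_k$ and the last one equals~$\gamma_k$, which completes the induction.

Now suppose that $k=3j+1$ and $|S|=\gamma_k$. If $j=1$, only the second case can occur, and $S_1$ and~$S_2$ are triples with zero sum. If $j\ge2$, only the last case can occur, and both $S_1$ and~$S_2$ have $\gamma_{k-3}$ elements and hierarchies of weight at most $k-3$. The lemma follows by induction on~$j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Hulett, Will and Woeginger~\cite{HWW} proved that the following problem is NP-complete: given $3p$ distinct positive integers and an integer~$\sigma$, all written in unary, decide whether the $3p$ integers can be partitioned into triples with sum~$\sigma$. Replace each of the $3p$ integers~$x$ with $7(3x-\sigma)$. We get a set~$E_0$ of multiples of seven, and the question is whether $E_0$ can be partitioned into triples with zero sum.

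We pad~$E_0$ to obtain a set of the right size with small gaps. Let $j$ be the least integer such that $k=2^j-p$ is at least six and at least $\max_{e\in E_0}|e|$. Let $E$ consist of~$E_0$ and the triples
\[\{7a+1,\ 7a+2,\ -14a-3\},\qquad a\in\ZZ,\ -k/2<a\le k/2.\]
The new numbers are distinct, and they are congruent to $1$, $2$ and~$4$ modulo seven. So $n=|E|=3\cdot2^j$, and $n$ is polynomial in the size of the instance. The added triples have zero sum. A triple in~$E$ with zero sum that contains a multiple of seven consists of multiples of seven only. Hence $E$ can be partitioned into triples with zero sum if and only if $E_0$ can. The numbers $-14a-3$ form an arithmetic progression whose range includes the interval $[-7k+4,7k-17]$, and this interval contains all other elements of~$E$. Thus consecutive elements of~$E$ differ by at most~$14$.

We now construct the matrix~$A$, with columns indexed by~$E$. For every five consecutive elements of~$E$, take the row supported on them whose entries are the signed maximal subdeterminants of the $4\times5$ matrix with columns $(1,e,e^2,e^3)^T$. This row is a linear dependency among the vectors $(1,e,e^2,e^3)$. Its five entries are Vandermonde determinants, so they are non-zero and at most $56^6$ in absolute value. These $n-4$ rows start in different columns, so they are linearly independent. Add one more row, with the entries $5$, $-4$ and~$-1$ in the columns $1$, $2$ and~$-3$. It is a dependency among the vectors~$\ve p_e$. Unlike the other rows, it is not orthogonal to $(e^2)_{e\in E}$, because $5-16-9\ne0$. So $A$ has rank $n-3$, and its row space consists of all dependencies among the vectors~$\ve p_e$.

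By Lemma~\ref{lm:hierarchy}, \eqref{eq:weight} and Lemma~\ref{lm:triples}, the original instance is positive if and only if $\csd(A)\le d$, where $d=3j-1\le3\log_2n$. This proves NP-hardness with $C=56^6$.

In particular, there is a constant~$\alpha$ such that 3-SAT with $N\ge2$ variables reduces in polynomial time to instances with $2^d\le n^3\le N^\alpha$. For $\varepsilon=1/(2\alpha)$, an algorithm running in time $2^{2^{\varepsilon d}}\poly(|A|)$ would solve 3-SAT in time $2^{\sqrt N}$ times a polynomial, contrary to ETH.
\end{proof}

\end{document}
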